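# The Worst-Case Outer Complexity of ProxQP: a Travelling-Wave Lower Bound and the Exponent 4/3

Claude

*Autonomous unpublished manuscript*

***Abstract*—ProxQP solves convex quadratic programs (QPs) with a proximal method of multipliers whose penalty parameter reacts to constraint violation. On feasible problems with bounded iterates, it is known to converge, and its violation eventually decays geometrically. We determine the best iteration bound into which this guarantee can be turned. Suppose that the iterates and a primal-dual solution lie in a ball of fixed radius. For the version analyzed by its authors, without its safeguard, the worst-case number of outer iterations needed to reach a small accuracy $\epsilon$ with at most $m\ge6$ constraints has order $\min\{\sqrt m/\epsilon,\ \epsilon^{-4/3}\}$. This holds up to an additive term that is nearly logarithmic in $1/\epsilon$ and in the size of the data. The lower bound comes from explicit linear programs on which the multipliers carry a travelling wave that the penalty rule does not detect. It holds from a cold start with exact subproblem solves, and from a warm start with ProxQP's own Newton solver. It also applies to the practical version, run without preconditioning. The matching upper bound allows inexact solves. It rests on a sharp $k^{-3/4}$ rate for the exact proximal method of multipliers when its iterates stay feasible, in place of the classical $k^{-1/2}$.**

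***Index Terms*—Quadratic Programming, Augmented Lagrangian, Worst-case complexity**

## I. INTRODUCTION

A controller that solves an optimization problem at every sampling instant needs to know how long the solver can take. The problem is very often a convex QP,

$$\min_{x\in\mathbb R^n}\ f(x)=\tfrac12x^\top Hx+g^\top x\quad\text{s.t.}\quad Cx\le u,\tag{QP}$$

with $H\succeq0$ and $C\in\mathbb R^{m\times n}$.

The ProxQP algorithm of Bambade et al. [1] was designed for this setting. It combines the proximal method of multipliers (PMM) [2] with the bound-constrained Lagrangian (BCL) rule [3], which strengthens the penalty when the constraint violation exceeds a shrinking threshold. Assuming feasibility and bounded iterates, Theorem 1 and Lemma 1 of [1] state that the iterates converge, that the penalty is eventually constant, and that the violation then decays geometrically. No iteration count is given.

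One might hope to strengthen these statements to $O(\log(1/\epsilon))$ outer iterations, as for other augmented Lagrangian methods [4], [5]. However, a small violation only prevents the multipliers from *increasing*. We ask how slow the method can be while its multipliers only decrease. The answer is given by

$$\Psi(m,\epsilon)\overset{\rm def}{=}\min\Big\{\frac{\sqrt m}{\epsilon},\ \frac1{\epsilon^{4/3}}\Big\}.$$

Our contributions are as follows. All constants depend on the algorithm's parameters and on the radius of a ball containing the iterates and a solution.

- ↪ For $m\ge6$ and small $\epsilon$, we construct linear programs on which ProxQP needs $\Omega(\Psi(m,\epsilon))$ outer iterations. The bound holds for every choice of parameters, even from the origin and with exact subproblem solves (Theorem 1).
- ↪ We prove that the analyzed version, without safeguard, needs $O(\Psi(m,\epsilon))$ outer iterations plus a nearly logarithmic term, for all admissible inexact solves (Theorem 2).
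- ↪ We prove a sharp rate $\min\{\sqrt m/k,\ k^{-3/4}\}$ for the step lengths of the exact PMM with constant parameters and feasible iterates (Theorem 3). This result does not involve the BCL rule.

With constant parameters, the PMM can need order $\epsilon^{-2}$ iterations even for $m=1$. The BCL rule therefore lowers the dimension-free exponent from $2$ to exactly $4/3$. Testing the whole step instead of the violation removes the polynomial term (Corollary 2).

Section II recalls the algorithm. Section III states the results and builds the hard instances, and Section IV discusses earlier work. The remaining proofs are in the appendices.

## II. BACKGROUND

### A. Notation and stopping criterion

We write $w=(x,z)\in\mathbb R^n\times\mathbb R^m$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathbf 1$ is the all-ones vector. Inequalities, $|\cdot|$ and $[\cdot]_+$ act entrywise. A *solution* $w^\star$ is a primal-dual pair satisfying the KKT conditions of (QP). ProxQP stops when $\operatorname{res}(w)\le\epsilon$, where

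$$\operatorname{res}(w)=\max\big\{\|Hx+g+C^\top z\|_\infty,\ \|[Cx-u]_+\|_\infty,\ |x^\top Hx+g^\top x+u^\top z|\big\}.$$

The three terms are the stationarity residual, the violation and the duality gap.

### B. Proximal method of multipliers

Given $\rho,\mu>0$, the *exact step* from $w$ is the unique $w^+$ such that

$$\rho(x^+-x)=-(Hx^++g+C^\top z^+),\qquad z^+=\big[z+\tfrac1\mu(Cx^+-u)\big]_+.\tag{1}$$

When $\rho=\mu$, we have $w^+=Jw$ with $J=(I+T/\mu)^{-1}$, where

$$T(w)=\big(Hx+g+C^\top z,\ u-Cx+N_{\mathbb R^m_+}(z)\big)$$

and $N_{\mathbb R^m_+}$ is the normal cone. The operator $T$ is maximal monotone, and its zeros are the solutions [2]. Hence

$$\|Jw-Jw'\|^2+\|(I-J)w-(I-J)w'\|^2\le\|w-w'\|^2.\tag{2}$$

In particular, both $\|Jw-w^\star\|$ and $\|Jw-w\|$ are at most $\|w-w^\star\|$.

### C. The ProxQP algorithm

Fix $\alpha\in(0,1)$. Following [1, Eq. (11)], call $w'=(x',z')$ a *candidate at accuracy $\tau$* from $w$ if both of the following vectors have $\ell_\infty$ norm at most $\tau$:

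$$\begin{aligned}e_1&=Hx'+g+C^\top z'+\rho(x'-x),\\ e_2&=[Cx'-u+\mu(z+(\alpha-1)z')]_+-\alpha\mu z'.\end{aligned}\tag{3}$$

The exact step is the candidate at accuracy $0$.

The other parameters are $\mu_0,\mu_f\in(0,1)$, tolerances $\tau_0,\eta_0>0$, and exponents $\alpha_{\rm bcl}\in(0,\frac12)$ and $\beta_{\rm bcl}\in(0,1-\alpha_{\rm bcl})$. Our $\tau_k$ and $\eta_k$ are called $\epsilon^k$ and $\epsilon^k_{\rm bcl}$ in [1].

> **Analyzed version** ([1, Algorithm 2] with $k_{\max}=\infty$). For $k=0,1,\dots$:
>
> 1. Compute a candidate $(x',z')$ at accuracy $\tau_k$ from $w_k$, with $\rho=\mu=\mu_k$. Let $p_k=\|[Cx'-u]_+\|_\infty$.
> 2. If $p_k\le\eta_k$, *accept*: set $w_{k+1}=(x',z')$, $\mu_{k+1}=\mu_k$, $\tau_{k+1}=\tau_k\mu_k$ and $\eta_{k+1}=\eta_k\mu_k^{\beta_{\rm bcl}}$.
> 3. Otherwise, *reject*: set $w_{k+1}=(x',z_k)$, $\mu_{k+1}=\mu_f\mu_k$, $\tau_{k+1}=\tau_0\mu_{k+1}$ and $\eta_{k+1}=\eta_0\mu_{k+1}^{\alpha_{\rm bcl}}$.

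The *safeguard* of [1] accepts every candidate from iteration $k_{\max}$ on. The *practical version* [1, Algorithm 1] has this safeguard, keeps $\rho>0$ fixed, and puts a floor on $\mu_k$. We consider both versions in exact arithmetic and without preconditioning.

Candidates are computed by a semi-smooth Newton method started at $w_k$ [1, Section III-D]. Its first iteration treats as active the rows where $Cx_k-u+\alpha\mu z_k>0$. If all rows are active, the full Newton step leads to the solution of (1) with $[\cdot]_+$ removed. An exact line search follows, on a merit function whose unique minimizer is the exact step.

## III. WORST-CASE COMPLEXITY

### A. Main results

Fix $R>0$. We say that a run *lasts $K$ iterations at accuracy $\epsilon$* if (QP) has a solution of norm at most $R$ and

$$\|w_k\|\le R\quad\text{and}\quad\operatorname{res}(w_k)>\epsilon\qquad(0\le k\le K).$$

The norm bounds are a quantitative form of the assumptions of [1, Theorem 1]. Throughout, $c$ denotes a positive constant that depends only on $R$ and the algorithm's parameters. Its value may change from line to line.

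**Theorem 1** (Lower bound)**.** *Consider either version of ProxQP, with any parameters and with or without safeguard. There are $c,\bar\epsilon>0$ such that, for all $m\ge6$ and $0<\epsilon\le\bar\epsilon$, each of the following occurs on some linear program with at most $m$ variables and at most $m$ constraints.*

*(a) The run started at $w_0=0$ with exact steps lasts at least $c\,\Psi(m,\epsilon)$ iterations at accuracy $\epsilon$.*

*(b) From a suitable warm start, the run using the Newton solver lasts at least $c\,\Psi(m,\epsilon)$ iterations at accuracy $\epsilon$, and all these iterates are feasible.*

*In both cases, $\|C\|$, $\|u\|$ and $\|g\|$ are bounded independently of $m$ and $\epsilon$.*

*Proof.* See Section III-B and Appendix A. □

For $0<\epsilon\le1$, put $S=2+n+m+\|C\|+\|u\|$ and $L=\log(S/\epsilon)\ge\log 4$.

**Theorem 2** (Upper bound)**.** *If a run of the analyzed version, with any choice of candidates, lasts $K$ iterations at accuracy $\epsilon\le1$, then*

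$$K\le c\,\big(\Psi(m,\epsilon)+L\log L\big).$$

*Proof.* See Appendix C. □

The two bounds match up to a constant factor whenever $S$ is polynomial in $1/\epsilon$, as it is for our instances. The order $\epsilon^{-4/3}$ is reached once $m$ has order $\epsilon^{-2/3}$. The exponent comes from the following property of the PMM.

**Theorem 3** (PMM with nearly monotone multipliers)**.** *Let $\rho=\mu$ and $w_k=Jw_{k-1}$ for $1\le k\le K$. Suppose that $\{w_0,\dots,w_K\}$ has diameter at most $\Delta$, and that $\big\|\sum_{k=1}^K|z_k-z_{k-1}|\big\|\le\Delta$. Then*

$$\|w_K-w_{K-1}\|\le40\,\Delta\,\min\{\sqrt m/K,\ K^{-3/4}\}.$$

*If a solution $w^\star$ exists, $z_0\ge0$, and $x_1,\dots,x_K$ are feasible, then the hypotheses hold with $\Delta=2\|w_0-w^\star\|$. For $m\ge3$ and $K\ge9$, the bound is attained up to an absolute factor by such a feasible run with at most $m$ constraints.*

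*Proof.* See Appendix B. □

### B. A travelling wave

On a linear program whose multipliers stay positive, (1) is the implicit Euler method for a conservative linear system. We choose this system to be a wave equation on a circle, and we send a nonnegative pulse around it. The pulse is the slack of the constraints, so it causes no violation. It also appears in the stationarity residual, so the method cannot stop.

Let $d=2M+1\ge3$, and let $N\ge d^2$ be an integer. Identify each real trigonometric polynomial of degree at most $M$ with the vector in $\mathbb R^d$ of its values at the nodes $2\pi j/d$. Its average over the nodes equals its mean over the circle.

Let $D$ be the matrix of differentiation. The unitary discrete Fourier transform diagonalizes $D$, with eigenvalues $\mathrm il$ for $|l|\le M$. Thus $D^\top=-D$, and $\ker D$ is spanned by $\mathbf 1$.

The pulse is the normalized Fejér kernel

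$$F(\theta)=\frac1{(M+1)^2}\Big|\sum_{l=0}^Me^{\mathrm il\theta}\Big|^2\in[0,1].$$

Its mean is $\bar F=1/(M+1)\le\min\{1/2,\,2/d\}$. Define

$$F_k=(I+D/N)^{-k}F,\qquad G_k=F_1+\dots+F_k,\qquad G_0=0.$$

**Lemma 1.** *For $0\le k\le N$:*

1. *$0\le F_k\le1$ on the whole circle, and $F_k$ has mean $\bar F$;*
2. *$F_k\ge2/3$ at some node;*
3. *$DG_k=N(F-F_k)$ and $G_k\le15N/d$.*

*Proof.* Checking on Fourier modes gives

$$\big((I+D/N)^{-1}P\big)(\theta)=\int_0^\infty e^{-t}P(\theta-t/N)\,dt.$$

Hence $F_k(\theta)=\mathbb E\,F(\theta-X_k/N)$, where $X_k$ is a sum of $k$ independent exponential variables of mean one. This proves the first claim.

Expanding the square and using $\cos t\ge1-t^2/2$, we get, for all real $\theta$,

$$F(\theta)\ge1-\frac{M(M+2)}{12}\theta^2\ge1-\frac{d^2\theta^2}{36}.$$

The variable $X_k$ has mean and variance $k$. At a node $\theta$ within $\pi/d$ of $k/N$, we therefore have

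$$F_k(\theta)\ge1-\frac{d^2}{36}\Big(\frac{\pi^2}{d^2}+\frac k{N^2}\Big)\ge1-\frac{\pi^2+1}{36}>\frac23.$$

Summing $DF_l=N(F_{l-1}-F_l)$ gives the identity for $DG_k$. The oscillation of a periodic function is at most the integral of the positive part of its derivative. Since $F_k\ge0$, the oscillation of $G_k$ is at most $2\pi N\bar F$. Its mean is $k\bar F$, so $G_k\le(1+2\pi)N\bar F\le15N/d$. □

Set $a=1/\sqrt d$ and $\delta=\sqrt d/(30N)$. The *wave program* is (QP) with $H=0$ and data

$$C_{\rm w}=-D/N,\qquad u_{\rm w}=\delta F,\qquad g_{\rm w}=\delta(F-\bar F\mathbf 1).$$

**Lemma 2.** *The wave program has a solution of norm at most $1$. For $\rho=\mu=1$, the points*

$$x_k=-\delta(G_k-k\bar F\mathbf 1),\qquad z_k=a\mathbf 1-\delta G_k\qquad(0\le k\le N)$$

*are consecutive exact steps. They satisfy*

$$z_k\ge\tfrac a2\mathbf 1,\qquad C_{\rm w}x_k-u_{\rm w}=-\delta F_k\le0,\qquad\|g_{\rm w}+C_{\rm w}^\top z_k\|_\infty\ge\delta/6.\tag{4}$$

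*Proof.* The third claim of Lemma 1 gives $\delta G_k\le a/2$, together with

$$C_{\rm w}x_k-u_{\rm w}=-\delta F_k,\qquad g_{\rm w}+C_{\rm w}^\top z_k=\delta(F_k-\bar F\mathbf 1).$$

For $k\ge1$, these vectors equal $z_k-z_{k-1}$ and $x_{k-1}-x_k$ respectively. Since $z_k>0$, this is (1). The first two claims of Lemma 1 and $\bar F\le1/2$ complete (4).

We now construct a solution. Since $g_{\rm w}$ has mean zero, there is a $z^\star$ with $Dz^\star=-Ng_{\rm w}$, which is stationarity. Add a constant so that its smallest entry, at node $j$ say, is zero. Its oscillation is at most

$$N\int_0^{2\pi}[-g_{\rm w}]_+=N\int_0^{2\pi}[g_{\rm w}]_+\le2\pi N\delta\bar F\le a/2.$$

Thus $\|z^\star\|\le1/2$.

Let $b=u_{\rm w}-(\mathbf 1^\top u_{\rm w})\mathbf e_j$, where $\mathbf e_j$ is the $j$th coordinate vector. Then $b$ has mean zero and $\|b\|_1\le4\delta$. Let $x^\star$ be the mean-zero solution of $C_{\rm w}x^\star=b$. Its slack is nonnegative and supported at $j$, so $(x^\star,z^\star)$ is a solution. Each unitary Fourier coefficient of $b$ has modulus at most $4\delta/\sqrt d$, so

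$$\|x^\star\|^2\le N^2\,\frac{16\delta^2}d\sum_{l\ne0}\frac1{l^2}=\frac{16\pi^2}{2700}<\frac1{16}.\qquad\square$$

The residual thus stays above a constant times $\sqrt d/N$ for $N$ steps. During that time, implicit Euler smears the pulse over an angle of order $N^{-1/2}$. The pulse has width of order $1/d$, so it survives when $d\le\sqrt N$. The extreme choice $d\approx\sqrt N$ gives a residual of order $N^{-3/4}$.

### C. Consequences

In linear model predictive control, $H$ and $C$ are fixed while $g$ and $u$ vary. The next result gives the worst case for every such family that can become infeasible.

**Corollary 1** (Fixed matrices)**.** *Fix $H$ and $C$ such that (QP) is infeasible for some $u$. Over all $g$, all $\|u\|\le1$ and all warm starts, the largest number of iterations that the analyzed version can last is $\Theta(1/\epsilon)$ as $\epsilon\to0$. The constants may depend on $C$.*

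*Proof.* The upper bound is Theorem 2. By Farkas' lemma, there is a unit vector $s\ge0$ with $C^\top s=0$. Take $g=0$, $u=(4\epsilon/R)s$ and $w_0=(0,Rs)$. The origin is a solution.

For $k\le\mu_0R^2/(8\epsilon)$, the exact steps are $w_k=(0,t_ks)$ with $t_k=R-4\epsilon k/(\mu_0R)\ge R/2$. They are feasible, hence accepted. Their duality gap is $4\epsilon t_k/R\ge2\epsilon$. □

**Corollary 2** (Testing the whole step)**.** *In the analyzed version, replace $p_k$ by $\mu_k\|(x',z')-w_k\|_\infty$. Then no run lasts more than $cL\log L$ iterations at accuracy $\epsilon\le1$.*

*Proof.* See Appendix C. □

The modified rule may select much smaller values of $\mu_k$. Corollary 2 does not bound the cost of the resulting subproblems.

**Remark 1** (Other penalty rules)**.** The proof of Theorem 1(b) uses only one property of the BCL rule: a feasible candidate is accepted and leaves $\rho$ and $\mu$ unchanged. The bound therefore holds for every rule with this property, whatever its thresholds.

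**Remark 2** (Constant parameters)**.** The rotation example of [6] can be written as the program $\min\{-\gamma x:\gamma x\le0\}$, with solution $(0,1)$. Exact steps from the origin with $\rho=\mu=1$ satisfy

$$\operatorname{res}(w_k)=\gamma\max\{|x_k|,|z_k-1|\}\ge\gamma(1+\gamma^2)^{-k/2}/\sqrt2.$$

For $\gamma=3\epsilon$, this exceeds $\epsilon$ for all $k\le1/(9\epsilon^2)$. The improvement in Theorem 2 is thus due to the BCL rule.

**Remark 3** (Runs bounded for all time)**.** For the analyzed version, requiring $\|w_k\|\le R$ for *all* $k$ does not remove the lower bound. Apply Theorem 1(a) with radius $\min\{R,\tau_0\}/3$, and continue with exact steps until the first rejection, if there is one. By (2), the iterates stay within $\sqrt2\|w^\star\|$ of $w^\star$. After that rejection, the candidate $w^\star$ has residuals (3) at most $\mu\|w-w^\star\|\le\tau_0\mu$. It is admissible and accepted, and the run can stay there.

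## IV. RELATED WORK

**Proximal point rates.** The $O(k^{-1/2})$ bound on the step length is due to Brézis and Lions [7], and Gu and Yang [6] found its exact constant. On each solvable QP, convergence is eventually linear [8], [9], but the onset of that regime depends on the instance. Theorem 3 is uniform over instances. To our knowledge, its rate is new, and no outer complexity bound for ProxQP was previously known.

**Adaptive penalties.** The BCL rule comes from Conn, Gould and Toint [3]. Birgin and Martínez [4] prove logarithmic outer bounds for Algencan. Grapiglia and Yuan [5] do so for a related method when the penalty stays bounded. Both methods monitor a quantity that also controls complementarity, and Corollary 2 adapts that idea. The primal-dual Newton solver of ProxQP builds on De Marchi's QPDO [10].

**Slow instances.** Long plateaus on nearly degenerate problems are well documented for primal-dual methods; see Lu and Yang [11] and Kang and Yang [12]. The instance in Corollary 1 uses this known mechanism, a drift at constant velocity, and only arranges that it be feasible. Within a bounded set, such a drift cannot give more than order $1/\epsilon$ steps of length $\epsilon$.

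Propagating information slowly along a chain of coordinates is also a classical device for lower bounds [13]. The new requirement here is that every slack keep its sign. The Fejér kernel and the standard integral formula for the resolvent provide this.

## V. CONCLUSION

On bounded runs, the convergence theorem for the analyzed version of ProxQP can be improved to $\min\{\sqrt m/\epsilon,\epsilon^{-4/3}\}$ outer iterations, up to constants and a nearly logarithmic term, and no further. The polynomial cost comes from a penalty test that sees only constraint violation.

These results concern the published algorithms rather than the heuristics of a particular implementation. For the practical version we prove only the lower bound. Its exact complexity remains open, as does the sharp dependence on $R$.

## APPENDIX A: PROOF OF THEOREM 1

Let $\rho$ and $\mu=\mu_0$ be the initial parameters. They do not change while candidates are accepted, and during that time $\eta_k=\eta_0\mu^{k\beta_{\rm bcl}}$.

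**Scaling.** Take a linear program $(\tilde C,\tilde g,\tilde u)$ and $\lambda>0$, and set

$$C=\sqrt{\rho\mu}\,\tilde C,\quad g=\lambda\sqrt\rho\,\tilde g,\quad u=\lambda\sqrt\mu\,\tilde u,\quad x=\frac{\lambda\tilde x}{\sqrt\rho},\quad z=\frac{\lambda\tilde z}{\sqrt\mu}.$$

This maps solutions to solutions, and exact steps with parameters $(1,1)$ to exact steps with parameters $(\rho,\mu)$. It multiplies the stationarity residual by $\lambda\sqrt\rho$ and the violation by $\lambda\sqrt\mu$. We work with parameters $(1,1)$ and then scale, using

$$\Gamma=\max\{4,\mu^{-\beta_{\rm bcl}}\},\qquad\lambda=\min\Big\{\frac{R\sqrt{\min\{\rho,\mu\}}}{4\Gamma},\ \frac{\eta_0}{\Gamma\sqrt\mu}\Big\}.$$

Points of norm at most $4\Gamma$ are mapped into the ball of radius $R$.

**Choice of $d$ and $N$.** Let $\kappa=\lambda\sqrt\rho/(200\epsilon)$, and take $\bar\epsilon$ small enough that $\kappa\ge6$. Let $d$ be the largest odd integer not exceeding $\min\{m/2,\kappa^{2/3}\}$, and let $N=\lfloor\kappa\sqrt d\rfloor$. Then $d\ge3$, $N\ge d^2$ and $N\ge c\,\Psi(m,\epsilon)$.

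After scaling, a stationarity residual of at least $\delta/6$ becomes at least

$$\frac{\lambda\sqrt{\rho d}}{180N}\ge\frac{\lambda\sqrt\rho}{180\kappa}>\epsilon.$$

**Part (b).** Start the wave program at $(x_0,z_0)=(0,a\mathbf 1)$, which has norm $1$. By (2) and Lemma 2, the points $(x_k,z_k)$ have norm at most $3$. By (4), they are feasible, and they fail the stopping test after scaling.

For small $\bar\epsilon$ we have $\delta/a\le1/(30\sqrt N)<\alpha/2$, so $C_{\rm w}x_k-u_{\rm w}+\alpha z_k>0$. Scaling preserves the sign in this active-set test. For $k<N$, the Newton solver therefore treats all rows as active. Its full step reaches $(x_{k+1},z_{k+1})$, and the line search returns this point.

If the solver instead returns its starting point because the tolerance is already met, that feasible point is accepted and repeated. In either case, the first $N+1$ iterates are among the points of Lemma 2.

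**Part (a).** We add variables $y\in\mathbb R^d$ that load the multipliers in one step and then decay. Consider

$$\min_{x,y}\ g_{\rm w}^\top x\quad\text{s.t.}\quad\tfrac1{\sqrt2}\,(C_{\rm w}x-u_{\rm w}\pm\Gamma y)\le0.$$

This program has $2d\le m$ variables and constraints. Write its multipliers as $z^\pm=(\sigma\pm\zeta)/\sqrt2$. Its stationarity vector is $(g_{\rm w}+C_{\rm w}^\top\sigma,\ \Gamma\zeta)$, and $(x,y,\sigma,\zeta)=(x^\star,0,z^\star,0)$ is a solution.

For $0\le k\le N$, define *state $k$* by taking $x_k$ and $\sigma_k=z_k$ from Lemma 2, together with

$$y_k+\mathrm i\zeta_k=(1-\mathrm i\Gamma)^{-k}(y_0+\mathrm ia\mathbf 1),\qquad y_0=(2a\mathbf 1+u_{\rm w})/\Gamma.$$

Since $0\le u_{\rm w}\le a\mathbf 1$, every entry of $y_k+\mathrm i\zeta_k$ has modulus at most $2a\Gamma^{-k}$. Define state $-1$ by

$$x_{-1}=g_{\rm w},\qquad y_{-1}=y_0+\Gamma a\mathbf 1,\qquad\sigma_{-1}=\zeta_{-1}=0.$$

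We check that consecutive states satisfy (1).

- *From state $-1$ to state $0$.* The primal increment is $-(g_{\rm w},\Gamma a\mathbf 1)$, which is minus the stationarity vector at state $0$. There, the constraints with sign $+$ have value $\sqrt2a$, and those with sign $-$ are negative. Their positive parts are $z^+_0=\sqrt2a\mathbf 1$ and $z_0^-=0$, as required.
- *From state $k-1$ to state $k\ge1$.* We have $y_k-y_{k-1}=-\Gamma\zeta_k$ and $\zeta_k-\zeta_{k-1}=\Gamma y_k$. With Lemma 2, this gives (1) without the projection. The projection has no effect, because $|\zeta_k|\le\frac a2\mathbf 1\le\sigma_k$.

Start at state $-1$, so that iteration $k$ produces state $k$. By (4), the violation of that state is at most $\sqrt2a\Gamma^{1-k}\le\Gamma^{1-k}$. After scaling, it is at most $\eta_0\Gamma^{-k}\le\eta_k$. All these iterations are therefore accepted. Every state has stationarity residual at least $\delta/6$; for state $-1$, use $C_{\rm w}^\top z_0=0$ in (4).

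The distance from state $-1$ to the solution is at most $\|g_{\rm w}\|+\|y_0\|+\Gamma+1\le2\Gamma$. Translate the primal variables so that state $-1$ is the origin. This leaves the steps, violations and stationarity residuals unchanged. By (2), all states and the solution now have norm at most $4\Gamma$. Before scaling, the constraint matrix has norm at most $\Gamma$ and the right-hand side has norm at most $1+2\Gamma^2$. □

## APPENDIX B: PROOF OF THEOREM 3

Assume $\Delta>0$, and write $r_k=w_k-w_{k-1}=(a_k,b_k)$. By (2),

$$\|r_{k+1}\|^2+\|r_{k+1}-r_k\|^2\le\|r_k\|^2.\tag{5}$$

Fix $s\ge1$ with $2s\le K$. Unmarked sums below run over $s<k\le2s$.

**The dual steps control the primal steps.** For $k\ge1$, (1) gives

$$\nabla f(x_k)=-\mu a_k-C^\top z_k,\qquad z_k\ge0,\qquad Cx_k-u\le\mu b_k,\qquad z_k^\top(Cx_k-u-\mu b_k)=0.$$

Hence $\langle z_k,C(x_l-x_k)\rangle\le\mu\langle z_k,b_l-b_k\rangle$ for all $k,l\ge1$. By convexity of $f$,

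$$\frac{f(x_k)-f(x_l)}\mu\le\langle a_k,x_l-x_k\rangle+\langle z_k,b_l-b_k\rangle.$$

Add these inequalities for the pairs $(k,k-1)$ with $s<k\le2s$, and for the pair $(s,2s)$. The function values cancel, leaving

$$\begin{aligned}\sum\|a_k\|^2&\le\langle a_s,x_{2s}-x_s\rangle+\sum\langle z_k-z_s,b_{k-1}-b_k\rangle\\&=\langle a_s,x_{2s}-x_s\rangle-\langle b_{2s},z_{2s}-z_s\rangle+\sum\langle b_k,b_{k-1}\rangle\\&\le3\Delta\|r_s\|+\sum\|b_k\|^2.\end{aligned}$$

The equality is summation by parts. The last line uses $\|r_{2s}\|\le\|r_s\|\le\Delta$. Since $\|r_k\|$ is nonincreasing,

$$s\|r_{2s}\|^2\le2\sum\|b_k\|^2+3\Delta\|r_s\|.\tag{6}$$

**The bound $\sqrt m/K$.** We have

$$\sum\|b_k\|^2\le\|r_s\|\sum\|b_k\|_1\le\sqrt m\,\Delta\|r_s\|.$$

Put $q_s=s\|r_s\|/(\sqrt m\,\Delta)$. Then (6) gives $q_{2s}^2\le20q_s$. As $q_1\le1$, we get $q_s\le20$ for every power of two $s\le K$.

**The bound $K^{-3/4}$.** Let $s\ge64$ be a power of two, and let $\ell$ be the power of two in $(\sqrt s/16,\sqrt s/8]$. Split $\{s+1,\dots,2s\}$ into blocks $B$ of $\ell$ consecutive indices. Decomposing $b_k$ into its block mean and the deviation from it, and using Cauchy–Schwarz, we obtain

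$$\sum_{k\in B}\|b_k\|^2\le\frac1\ell\Big\|\sum_{k\in B}|b_k|\Big\|^2+\ell^2\sum_{k,k+1\in B}\|b_{k+1}-b_k\|^2.$$

The vectors $\sum_{k\in B}|b_k|$ are nonnegative, so their pairwise inner products are nonnegative. Their squared norms therefore add up to at most $\Delta^2$. Together with (5), this gives

$$\sum\|b_k\|^2\le\Delta^2/\ell+\ell^2\|r_s\|^2.$$

Insert this in (6), and use $3\Delta\|r_s\|/s\le\|r_s\|^2/32+72\Delta^2/s^2$. The result is

$$\|r_{2s}\|^2\le\tfrac1{16}\|r_s\|^2+41\Delta^2s^{-3/2}.$$

Thus $\hat q_s=s^{3/2}\|r_s\|^2/\Delta^2$ satisfies $\hat q_{2s}\le3(\hat q_s/16+41)$. Since $\hat q_s\le512$ for $s\le64$, induction gives $\hat q_s\le512$ for every power of two $s\le K$.

Take the power of two $s$ in $(K/2,K]$ and use $\|r_K\|\le\|r_s\|$. Both bounds follow with the constant $40$.

**Feasible iterates and sharpness.** If $z_0\ge0$ and the iterates are feasible, then (1) gives $b_k\le0$. Hence $\sum_{k=1}^K|b_k|=z_0-z_K$, and (2) shows that $\Delta=2\|w_0-w^\star\|$ is admissible.

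For sharpness, apply Lemma 2 with $N=K$ and with $d$ the largest odd integer not exceeding $\min\{m,\sqrt K\}$. Then $\Delta\le4$ and $\|r_K\|\ge\sqrt d/(180K)$. Multiplying the data by $\mu$ gives the same iterates for any $\rho=\mu$. □

## APPENDIX C: PROOFS OF THEOREM 2 AND COROLLARY 2

We first compare candidates with exact steps.

**Lemma 3.** *There is a constant $c_0\ge1$, depending only on $R$, $\alpha$ and $\tau_0$, with the following property. Let $\rho=\mu\le1$ and $\|w\|,\|w^\star\|\le R$, and let $w'$ be a candidate at accuracy $\tau$ from $w$. Then:*

1. *$\|[Cx'-u]_+\|_\infty\le\mu\|w'-w\|+\tau$;*
2. *$\|w'-Jw\|\le c_0S^2\tau/\mu^2$;*
3. *if $\|x'\|\le R$ and $\tau\le\tau_0\mu$, then $\mu\|w'-w\|\le c_0S\sqrt\mu$;*
4. *if $\|w'\|\le R$ and $S^2\tau\le\mu$, then $\operatorname{res}(w')\le c_0(\mu\|w'-w\|+S^2\tau/\mu)$.*

*Proof.* Put

$$\tilde z=z'+\frac{e_2}{\alpha\mu},\qquad\tilde w=(x',\tilde z),\qquad v=Cx'-u-\mu(z'-z)-e_2.$$

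The second line of (3) reads $\alpha\mu\tilde z=[v+\alpha\mu\tilde z]_+$. Hence $\tilde z\ge0$, $v\le0$ and $\tilde z^\top v=0$. The inequality $v\le0$ gives the first claim.

These relations also give $\mu(w-\tilde w)+h\in T(\tilde w)$, where

$$h=(h_x,h_z)=\Big(e_1+\frac{C^\top e_2}{\alpha\mu},\ \frac{1-\alpha}\alpha e_2\Big).$$

Here $\|h_x\|\le cS^2\tau/\mu$ and $\|h_z\|\le cS\tau$. Thus $\tilde w=J(w+h/\mu)$, and the second claim follows from (2).

For the third claim, let $t=\|\tilde z-z^\star\|$. Monotonicity of $T$ gives $\langle\mu(w-\tilde w)+h,\ \tilde w-w^\star\rangle\ge0$. The primal part of this product is at most $cS^2$, and the dual part is at most $-\mu t^2+cS\mu t$. Hence $t\le cS/\sqrt\mu$. Since $\|z'-\tilde z\|\le cS$, the claim follows.

For the fourth claim, the stationarity vector at $w'$ is $e_1-\mu(x'-x)$, and the violation is bounded by the first claim. The signed duality gap equals

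$$x'^\top\big(e_1-\mu(x'-x)\big)-\tilde z^\top\big(\mu(z'-z)+e_2\big)-\frac{e_2^\top(u-Cx')}{\alpha\mu}.$$

We conclude using $\|\tilde z\|\le R+1/\alpha$ and $\|u-Cx'\|\le(1+R)S$. □

*Proof of Theorem 2.* Only iterations $0,\dots,K-1$ are considered. Call *phase $j$* the set of those with $\mu_k=\mu_f^j\mu_0$. All iterations of a phase, except possibly the last, are accepted. Number them $i=0,1,\dots$, and write $\mu$ for their common parameter. In every phase,

$$\tau_k\le\tau_0\mu^i,\qquad\eta_k\le\eta_0\mu^{i\beta_{\rm bcl}}.$$

For $j\ge1$ we have, more precisely, $\tau_k=\tau_0\mu^{i+1}$ and $\eta_k=\eta_0\mu^{\alpha_{\rm bcl}+i\beta_{\rm bcl}}$.

**Number of phases.** Suppose that a phase $j\ge1$ starts at an iteration $k\le K-2$. By Lemma 3, its first candidate satisfies

$$p_k\le\mu\|w'-w_k\|+\tau_k\le cS\sqrt\mu.$$

If that candidate is accepted, the next has accuracy $\tau_0\mu^2$. Since $\|Jw_{k+1}-w_{k+1}\|\le2R$, it satisfies

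$$p_{k+1}\le\mu\|w'-w_{k+1}\|+\tau_{k+1}\le cS^2\mu.$$

If it too is accepted and $S^2\tau_0\mu\le1$, the fourth claim of Lemma 3 gives $\operatorname{res}(w_{k+2})\le cS^2\mu$.

Recall that $\alpha_{\rm bcl}<1/2$ and $\alpha_{\rm bcl}+\beta_{\rm bcl}<1$. Once $\mu$ is below a fixed power of $\epsilon/S$, both candidates are accepted and $\operatorname{res}(w_{k+2})\le\epsilon$, a contradiction. Iterations $0,\dots,K-2$ therefore belong to phases $j\le cL$.

**Length of a phase.** Fix a phase. Put $\Delta=2R+4$ and $A=(c_0(40\Delta+3))^{4/3}$, and define

$$Q=\big\lceil A\,\Psi(m,\epsilon/\mu)\big\rceil,\qquad\xi=\frac{\mu\epsilon}{AQS^2}.$$

Let $i_0$ be the least nonnegative integer such that

$$\frac{c_0S^2\tau_0\,\mu^{i_0-2}}{1-\mu_0}\le\xi\qquad\text{and}\qquad\eta_0\mu^{i_0\beta_{\rm bcl}}\le\xi.\tag{7}$$

Since $Q\le c\epsilon^{-4/3}$, we have $i_0\le c(1+L/\log(1/\mu))$. We claim that the phase has at most $i_0+Q+1$ iterations.

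Otherwise, its iterations $i_0,\dots,i_0+Q$ are all accepted. Let $\bar w_{-1}$ be the iterate from which iteration $i_0$ starts, and set $\bar w_l=J\bar w_{l-1}$ for $0\le l\le Q$. By (2), (7) and the second claim of Lemma 3, the iterate produced by iteration $i_0+l$ is within $\xi$ of $\bar w_l$. In particular, $\{\bar w_0,\dots,\bar w_Q\}$ has diameter at most $2R+2$.

For $1\le l\le Q$ we have $\bar z_{l-1}\ge0$. Acceptance and (7) therefore give

$$b_l\overset{\rm def}=\bar z_l-\bar z_{l-1}\le\frac{[C\bar x_l-u]_+}\mu\le\frac{(1+\|C\|)\xi}\mu\,\mathbf 1.$$

It follows that $\|\sum_l[b_l]_+\|\le\sqrt m\,QS\xi/\mu\le1$. Since $|b_l|=2[b_l]_+-b_l$, we get $\|\sum_l|b_l|\|\le\Delta$. Theorem 3 now yields

$$\|\bar w_Q-\bar w_{Q-1}\|\le40\Delta A^{-3/4}\epsilon/\mu.$$

The actual step at iteration $i_0+Q$ is longer by at most $2\xi$, and its accuracy satisfies $S^2\tau/\mu\le\xi\le1$. By the fourth claim of Lemma 3, the resulting iterate has residual at most

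$$c_0\big(40\Delta A^{-3/4}\epsilon+3\xi\big)\le\epsilon.$$

This contradiction proves the claim.

**Summation.** In phase $j$ we have $\log(1/\mu)\ge c(j+1)$ and $\Psi(m,\epsilon/\mu)\le\mu_f^j\,\Psi(m,\epsilon)$. Therefore

$$K\le1+c\sum_{0\le j\le cL}\Big(1+\frac L{j+1}+\mu_f^j\,\Psi(m,\epsilon)\Big)\le c\big(L\log L+\Psi(m,\epsilon)\big).\qquad\square$$

*Proof of Corollary 2.* The count of phases is unchanged, because it bounded $p_k$ through $\mu\|w'-w_k\|$. Under the new test, an accepted iteration $i$ of a phase satisfies $\mu\|w'-w_k\|\le S\eta_0\mu^{i\beta_{\rm bcl}}$. By the fourth claim of Lemma 3, its residual is at most $\epsilon$ once $i\ge c(1+L/\log(1/\mu))$. Summing over the phases gives $cL\log L$. □
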